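\documentclass[aps,prl,twocolumn,amsmath,amssymb,reprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\LS}{Szil\'{a}rd}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal memories for work extraction in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This letter determines the maximum work of a partially observable, two-temperature information engine whose work stroke has finite duration. The engine measures many independent copies of a system once per cycle and pays for the mutual information it stores. It has full control during the work stroke, so that friction is given by optimal transport. This covers overdamped diffusion, and jump processes at fixed mobility. For many copies, the optimum over all memories and all many-body protocols is a variational formula for a single copy, which becomes the Information Bottleneck when friction vanishes. The optimum is reached by compressing the data and then {\em hashing} it. For Brownian particles in a potential of bounded curvature, observed with finite information, every nearly optimal memory is nearly useless for forecasting the mean position of a typical particle. For $N$ \LS\ boxes, the shortest stroke that yields net work scales as $N^{-2}$, and one parity bit achieves this scaling.
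\end{abstract}
\maketitle

\LS's engine \cite{szilard} turns one bit of knowledge into work, and pays for the bit when its memory is written \cite{parrondo}. Still \cite{still} asked what such an engine should remember when the variable it observes, $X$, differs from the variable it manipulates, $Y$. If a memory $M$ is written at temperature $T$ and used at $T'=\alpha T$, then the net work is at most
\begin{equation}
kT\left(\alpha I[M;Y]-I[M;X]\right). \label{IB}
\end{equation}
Maximizing this is the Information Bottleneck method \cite{IB}. A learning rule, predictive inference, thus follows from a physical limit \cite{still,daimer}. That limit is quasi-static, and Ref.~\cite{still} closes by asking which strategies follow from other limits, such as speed.

Much is known about speed. The least dissipation needed to transform one given distribution into another is an optimal transport cost \cite{aurell,vanvu}. Finite-time measurement and feedback have been optimized in several settings \cite{abreu,taghvaei,nagase,kamijima,panizon}, and collective effects are known to help in particular models \cite{rolandi,liugu,liuhonma}. To my knowledge, however, no counterpart of Eq.~(\ref{IB}) has been found that is optimal over all ways of representing the data. The difficulty is that an agent may encode many observations jointly, and respond with many-body forces.

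This paper solves the problem for engines that act on independent copies, with full control and with friction only in the work stroke. A deadline creates a second kind of useless information: bits that are relevant, but cannot be converted in time. An agent who treats copies one by one must pay for these bits. An agent who hashes many observations together need not, and no other collective strategy does better.

\paragraph{Finite-time information engines.}
We use the cycle of Ref.~\cite{still}, with $\alpha=T'/T>1$ fixed throughout. Random variables take values in complete separable metric spaces, and $\av{\cdot}$ denotes an average.

\paragraph{\bf 1. System:}
There are $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, collected in $\bX$ and $\bY$. The law $\pi$ of $Y$ is the equilibrium distribution at $T'$. We write $\bY_{-i}$ for $\bY$ without its $i$-th entry.

\paragraph{\bf 2. Data representation:}
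Once per cycle, the agent draws a memory state from any map $p(m|\mathbf{x})$. This costs $kT\,I[M;\bX]$, as in Ref.~\cite{still}. Each cycle begins with copies that are independent of the old memory.

\paragraph{\bf 3. Manipulation:}
A protocol that depends on $m$ acts for a time $\tau$, and ends by restoring the original potential. It may couple the copies in any way. We describe it by a transport plan $p(\mathbf{y}'|\mathbf{y},m)$, where $\bY'$ has, given $m$, the distribution of the final state.

\paragraph{\bf 4. Friction:}
A plan is charged the entropy production $kN\sigma(\bar c)$, where
\begin{equation}
\bar c=\frac1N\sum_i\av{d(Y_i,Y_i')^\nu}.
\end{equation}
Here $d$ is the metric, $\nu\geq1$, and $\pi$ has a finite $\nu$-th moment. The function $\sigma$ is continuous and non-decreasing, with $\sigma(0)=0$.

When minimized over plans with given endpoints, this is the least possible entropy production in two standard cases. For overdamped diffusion with diffusion constant $D$, the metric is Euclidean, $\nu=2$, and \cite{aurell,vanvu}
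\begin{equation}
\sigma(\bar c)=\lambda\bar c,\qquad \lambda=1/(D\tau). \label{diff}
\end{equation}
For jumps on a finite graph, the least entropy production is the squared transport distance divided by the time-integrated mobility \cite{vanvu}. If the average of the latter over $m$ is fixed at $N\mu\tau$, then $d$ is the graph distance, $\nu=1$, and $\sigma(\bar c)=\bar c^{\,2}/(\mu\tau)$.

\paragraph{Thermodynamic cost and gain.}
Let $A$ be a tuple of $n$ system states, and $S$ any random variable. The excess free energy of $A$ given $S$, in units of $kT'$, is the average relative entropy
\[
F[A|S]=\av{{\cal D}[\,p(a|S)\,\|\,\pi^{\otimes n}]}\geq0.
\]
It obeys the chain rules $F[A,B|S]=F[B|S]+F[A|B,S]$ and $F[A|B,S]=F[A|S]+I[A;B|S]$. In particular, $F[\bY|M]=I[M;\bY]$. The work stroke releases the free energy $\Delta=F[\bY|M]-F[\bY'|M]$. The net work per cycle, in units of $kT$, is therefore
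\begin{equation}
W=\alpha\bigl(\Delta-N\sigma(\bar c)\bigr)-I[M;\bX]. \label{W}
\end{equation}
An {\em engine} is a memory together with a plan, such that $I[M;\bX]$, $F[\bY'|M]$ and $\bar c$ are finite. Let $w_N$ be the supremum of $W/N$ over all engines on $N$ copies.

The memory sees $\bY$ only through $\bX$, so that $I[M;\bX]=I[M;\bY]+I[M;\bX|\bY]$. Hence
\begin{equation}
W=(\alpha-1)\Delta-I[M;\bX|\bY]-F[\bY'|M]-\alpha N\sigma(\bar c). \label{W2}
\end{equation}

\paragraph{Maximum work.}
For an engine on one copy, call the memory $U$, and put $\delta=F[Y|U]-F[Y'|U]$ and $c=\av{d(Y,Y')^\nu}$. The quantity $I[U;Y']$ is the information that remains unused at the deadline. Add it to the work:
\begin{align}
\Phi&=\alpha\bigl(\delta-\sigma(c)\bigr)-I[U;X]+I[U;Y'] \label{Phi}\\
&=(\alpha-1)\delta-I[U;X|Y]-F[Y']-\alpha\sigma(c). \label{Phi2}
\end{align}

\begin{theorem}\label{main}
Under assumptions 1--4, define
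\begin{equation}
w_\infty=\sup_{p(u|x),\;p(y'|y,u)}\Phi\ \in[0,\infty], \label{result}
\end{equation}
the supremum being over engines on one copy. Then $w_N\leq w_\infty$ for every $N$, and $w_N\to w_\infty$ as $N\to\infty$. Moreover, every engine on $N$ copies satisfies
\begin{equation}
W+\Lambda\leq Nw_\infty, \label{strong}
\end{equation}
where $\Lambda=\max\{I[M;\bY'],\,\sum_iI[M;Y_i']\}$.
\end{theorem}

Without friction, the best $Y'$ is an independent equilibrium sample, and $kT\Phi$ becomes Eq.~(\ref{IB}). With friction, the entire benefit of collective operation is a refund of $I[U;Y']$. The next three sections prove the theorem.

\paragraph{A bound on many-body work extraction.}
The main step shows that many-body control is no better than separate control of each copy by an agent who has been told the initial states of all the others.

\begin{lemma}
Let $F[\bY,\bY'|S]<\infty$ and $\epsilon>0$. For each $i$ there is a variable $Z_i$, jointly distributed with $(S,\bY)$, such that $(S,Y_i,Z_i)$ has the same law as $(S,Y_i,Y_i')$, and
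\begin{align}
&F[\bY|S]-F[\bY'|S] \label{lemma}\\
&\quad\leq\epsilon+\sum_i\bigl(F[Y_i|S,\bY_{-i}]-F[Z_i|S,\bY_{-i}]\bigr), \notag
\end{align}
with all terms finite.
\end{lemma}

\begin{proof}
We use induction on $N$; for $N=1$ take $Z_1=Y_1'$. Split $\bY=(A,B)$ with $A=Y_1$, and likewise $\bY'=(A',B')$. Everything below is conditional on $S$, which we suppress.

Consider all joint laws of $(A,B,A',B')$ that have the given marginals on the four pairs
\[
(A,B),\quad(A',B'),\quad(A,A'),\quad(B,B').
\]
Choose one for which $F[A,B,A',B']$ is within $\epsilon$ of its infimum. The left side of Eq.~(\ref{lemma}) is unchanged by this choice.

Suppose we made $A$ and $B'$ conditionally independent given $(A',B)$, while keeping the laws of $(A,A',B)$ and $(B',A',B)$. This would preserve the four pairs, and would lower $F[A,B,A',B']$ by $I[A;B'|A',B]$. Hence that information is at most $\epsilon$. By the same argument, $I[A';B|A,B']\leq\epsilon$.

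Expand each conditional information below using $I[P;Q|R]=F[P,Q,R]+F[R]-F[P,R]-F[Q,R]$. All terms with three or four arguments cancel, and
\begin{align*}
&F[A',B]+F[A,B']-F[A,B]-F[A',B']\\
&\quad=I[A;B'|A',B]+I[A';B|A,B']\\
&\qquad-I[A';B'|A,B]-I[A;B|A',B']\leq2\epsilon.
\end{align*}
By the chain rule, this is
\begin{align*}
F[A,B]-F[A',B']\leq{}&\bigl(F[A|B]-F[A'|B]\bigr)\\
&+\bigl(F[B|A]-F[B'|A]\bigr)+2\epsilon.
\end{align*}
Set $Z_1=A'$. Apply the induction hypothesis to the second bracket, with $(S,A)$ in place of $S$. The resulting $Z_i$ have the required laws, because the law of $(S,B,B')$ was preserved. Finally, rescale $\epsilon$.
\end{proof}

Enforcing conditional independence while keeping marginals is the device behind the Zhang--Yeung inequality \cite{ZY}. Here it is applied to a transport plan.

Any engine can be made to satisfy the hypothesis of the lemma, with $S=M$, at an arbitrarily small change in $W$. Round each $Y_i'$ to the nearest of the first $n$ points of a dense sequence. Then redraw $\bY'$ from its conditional law given $M$ and the rounded values. This keeps the law of $(M,\bY')$, and gives $I[\bY;\bY'|M]\leq N\ln n$. The $\nu$-th moment of the rounding error tends to zero as $n\to\infty$, by dominated convergence. By Minkowski's inequality, so does the change in $\bar c$. We assume this has been done whenever we use the lemma.

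\paragraph{Lower bound on dissipation.}
We now prove Eq.~(\ref{strong}), which bounds the dissipated heat, $-kTW$, from below. Take an engine on $N$ copies, and apply the lemma with $S=M$. Let $J$ be an independent, uniformly distributed index, and put
\[
U=(J,M,\bY_{-J}),\quad (X,Y,Y')=(X_J,Y_J,Z_J).
\]
This choice of $U$ is that of Wyner and Ziv \cite{WZ}. Given $X_i$, the variable $Y_i$ is independent of $(M,\bY_{-i})$. Hence $U$ is a valid memory for one copy. The lemma gives $c=\bar c$ and $\Delta\leq N\delta+\epsilon$.

The $X_i$ are independent given $\bY$, and therefore
\[
N\,I[U;X|Y]=\sum_iI[M;X_i|\bY]\leq I[M;\bX|\bY].
\]
Relative entropy to a product measure is superadditive. We may apply this either to $F[\bY'|M]$ directly, or to $F[\bY']$ in $F[\bY'|M]=F[\bY']+I[M;\bY']$. Together with convexity, this yields
\[
F[\bY'|M]\geq\Lambda+\sum_iF[Y_i']\geq\Lambda+N F[Y'].
\]
Comparing Eq.~(\ref{W2}) with Eq.~(\ref{Phi2}) term by term, we obtain $W+\Lambda\leq N\Phi+(\alpha-1)\epsilon$. Since $\epsilon$ is arbitrary, Eq.~(\ref{strong}) follows.

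\paragraph{A memory that saturates the bound.}
Doing nothing gives $W=0$, so it is enough to consider a one-copy engine with $\Phi>0$. Put $R=I[U;Y']$. By Eq.~(\ref{Phi2}), $\delta>0$, and thus $R\leq I[U;Y]\leq I[U;X]$.

Run this engine independently on every copy, producing $\bU$ and $\bY'$. The agent does not store $\bU$. The memory $M$ is instead a list of $L=\lceil e^{NR}\rceil$ sequences. One of them, at a uniformly random position, is $\bU$. The others are decoys, drawn independently from the law of $\bU$. The list plays the role of a hash value: it names a bin that contains $\bU$, as in the random binning of Ref.~\cite{WZ}. As the plan, take the conditional law of $\bY'$ given $(\bY,M)$, so that $\bar c=c$.

Let $A$ be any of $X$, $Y$ and $Y'$, and let $\bA$ be the corresponding sequence. Define $\varrho(\mathbf{u})=\prod_ip(u_i|A_i)/p(u_i)$. The likelihood ratio $p(M|\bA)/p(M)$ is the mean of $\varrho$ over the list. Given $(\bU,\bA)$, each decoy has $\av{\varrho}=1$. Dropping the decoys gives a lower bound, and Jensen's inequality gives an upper bound:
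\[
\Bigl\langle\ln\frac{\varrho(\bU)}{L}\Bigr\rangle\leq I[M;\bA]\leq\Bigl\langle\ln\Bigl(1+\frac{\varrho(\bU)}{L}\Bigr)\Bigr\rangle.
\]
By the law of large numbers, $N^{-1}\ln\varrho(\bU)$ converges in mean to $I[U;A]\geq R$. Since $\ln(1+z)\leq\ln2+\max\{\ln z,0\}$, it follows that
\begin{equation}
I[M;\bA]/N\to I[U;A]-R. \label{list}
\end{equation}
In particular, $I[M;\bY']/N\to0$. Hence $F[\bY'|M]/N\to F[Y']$, and $\Delta/N\to I[U;Y]-R-F[Y']=\delta$. The stroke releases as much free energy as it would with $\bU$ in hand, while the memory costs only $I[U;X]-R$ per copy. Thus $W/N\to\Phi$, which completes the proof of Theorem~\ref{main}.

For diffusion, the memory can also be a deterministic function of the data. The strong functional representation lemma \cite{LEG} writes $M$ as a function of $\bX$ and an independent seed $S$, with $H[M|S]\leq I[M;\bX]+\ln(1+I[M;\bX])+O(1)$. Adding $S$ to the memory raises its cost by $O(\ln N)$. It changes $\Delta$ by $I[S;\bY|M]-I[S;\bY'|M]$, which is non-negative by data processing. Since $\sigma$ is linear, $W$ is then an average over seeds, and one seed does at least as well as the average.

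\paragraph{Example: \LS\ boxes.}
Each copy is a Brownian particle in the box $[-1,1]$, with $\pi$ uniform. Only the side, $X=\operatorname{sgn}Y$, is observable. Let $\tau_N$ be the infimum of the stroke durations for which $w_N>0$. We show that
\begin{equation}
\frac{1}{8\alpha^2N^2}\leq D\tau_N\leq\frac{4\alpha}{(\alpha-1)(N+1)(N+2)\ln2}. \label{box}
\end{equation}

For the upper bound, store the parity $M=\prod_iX_i$. With probability $1/2$, the plan reflects the particle that is closest to the center of its box. The final state is in equilibrium and is independent of $M$. Since $\av{\min_iY_i^2}=2/[(N+1)(N+2)]$,
\begin{equation}
W=(\alpha-1)\ln2-\frac{4\alpha\lambda}{(N+1)(N+2)}. \label{parity}
\end{equation}
To spend the bit that gives one particle's side, that particle must travel a distance of order one. To spend the parity bit, a distance of order $1/N$ suffices.

For the lower bound we need a standard fact \cite{villani}. On the line, the cheapest plan for quadratic cost between densities $q$ and $r$ is the increasing map $f$ that carries $q$ to $r$. It satisfies $q(y)=r(f(y))f'(y)$ for $q$-almost every $y$, and so raises the differential entropy by $\av{\ln f'}$.

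Given $(M,\bY_{-i})$, the position $Y_i$ has a density of the form $q(y)=(1+\theta_i\operatorname{sgn}y)/2$. By symmetry take $\theta_i=\theta\geq0$, and put $\zeta(y)=f(y)-y$. Let $g$ be the continuous function that equals $q$ outside $[0,\ell]$ and is linear inside, where $0<\ell\leq1$. From $\ln z\leq z-1$,
\[
q\ln f'\leq q\ln(q/g)-q+gf'.
\]
The map $f$ is increasing and stays within the box. Integration by parts therefore gives $\int gf'\leq\int g-\int g'\zeta$. Also, $-g'\zeta-\lambda q\zeta^2\leq g'^2/(4\lambda q)$. With $\gamma=2\theta/(1+\theta)\leq1$, we find
\begin{align*}
\av{\ln f'-\lambda\zeta^2}
&\leq\int_0^\ell\Bigl(q\ln\frac qg-q+g+\frac{g'^2}{4\lambda q}\Bigr)dy\\
&=\frac{1+\theta}{2}\Bigl(\ell\sum_{j\geq2}\frac{\gamma^j}{j(j+1)}+\frac{\gamma^2}{4\lambda\ell}\Bigr)\\
&\leq\theta^2\Bigl(\ell+\frac1{2\lambda\ell}\Bigr).
\end{align*}
For $\lambda\geq1/2$, choose $\ell=(2\lambda)^{-1/2}$. The lemma then gives $\Delta-N\lambda\bar c\leq\sqrt{2/\lambda}\sum_i\av{\theta_i^2}$. By Pinsker's inequality, $\av{\theta_i^2}/2\leq I[M;X_i|\bY_{-i}]\leq I[M;\bX]$. Hence
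\[
W\leq\bigl(2\alpha N\sqrt{2/\lambda}-1\bigr)I[M;\bX],
\]
which is non-positive for $\lambda\geq8\alpha^2N^2$. This proves Eq.~(\ref{box}). Any fixed number of boxes has a shortest useful stroke, but every stroke is useful if the boxes are numerous enough.

\paragraph{Example: a noisy sensor.}
Noise in the observation can impose a speed limit that no code removes. Take a Brownian particle in a harmonic trap, and let $X=Y-\xi/\kappa$, where $Y$ and $\xi$ are independent standard normal variables and $\kappa>0$. The signal-to-noise ratio is $\kappa^2$. We show that
\begin{align}
w_\infty=\sup\Bigl\{&(\alpha-1)\ln(\cos\vartheta+\kappa\sin\vartheta\sin\varphi) \notag\\
&+\ln\cos\varphi+\alpha\Bigl(\ln s-\frac{s^2-1}{2}\Bigr) \notag\\
&-\alpha\lambda(1-2s\cos\vartheta+s^2)\Bigr\}, \label{gauss}
\end{align}
where the supremum is over $s>0$ and all angles for which the logarithms are defined.

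In Eq.~(\ref{result}) we may take $Y'=f_U(Y)$ with $f_u$ increasing, because this keeps the law of $(U,Y')$ and cannot raise $c$. Define $s$, $\vartheta$ and $\varphi$, with $\cos\varphi\geq0$, by $s^2=\av{Y'^2}$ and
\[
a=\av{Y'Y}=s\cos\vartheta,\quad b=\av{Y'\xi}=s\sin\vartheta\sin\varphi,
\]
taking $\varphi=0$ if $\sin\vartheta=0$. Then $c=1-2a+s^2$.

Given $(X,U)$, the position is Gaussian, with $-\partial_y\ln p(y|x)=y+\kappa\xi$. Integration by parts gives $\av{f_U'(Y)}\leq a+\kappa b$, a step familiar from transport proofs of Gaussian inequalities \cite{rioul,BWO}. By Jensen's inequality,
\[
\delta=\av{\ln f_U'}-\frac{s^2-1}2\leq\ln(a+\kappa b)-\frac{s^2-1}2.
\]
A multiple of $Y'-aY$, which is a function of $(U,Y)$, estimates $\xi$ with mean square error $\cos^2\varphi$. Gaussians maximize entropy at a given second moment, so
\[
I[U;X|Y]\geq-\ln\cos\varphi,\qquad F[Y']\geq\frac{s^2-1}2-\ln s.
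\]
Inserting these three bounds into Eq.~(\ref{Phi2}) gives the expression in Eq.~(\ref{gauss}). For $\sin\vartheta\neq0$, all three are equalities when $U=-\kappa bX+s\sin\vartheta\cos\varphi\,\xi'$ and $Y'=(a+\kappa b)Y+U$, with $\xi'$ another independent standard normal variable. The case $\sin\vartheta=0$ follows by continuity.

We can now read off the speed limit. Use $\ln z\leq z-1$, $\cos\vartheta-1\leq-\frac12\sin^2\vartheta$, $\ln\cos\varphi\leq-\frac12\sin^2\varphi$, and $1-2s\cos\vartheta+s^2\geq\sin^2\vartheta$. The expression in Eq.~(\ref{gauss}) is then at most
\[
(\alpha-1)\kappa\sin\vartheta\sin\varphi-\frac{\sin^2\varphi}{2}-\frac{\alpha-1+2\alpha\lambda}{2}\sin^2\vartheta.
\]
At $s=1$ it agrees with this bound to second order in the angles. Hence some engine, on some number of copies, yields net work if and only if $(\alpha-1)\kappa^2>1$ and
\begin{equation}
D\tau>\frac{2\alpha}{(\alpha-1)\,[(\alpha-1)\kappa^2-1]}. \label{limit}
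\end{equation}
This time diverges at the critical point of the Gaussian Information Bottleneck \cite{chechik}.

\paragraph{What an optimal memory predicts.}
For $N\geq2$, the parity bit says nothing about any one particle. For mean positions in a smooth potential, this feature is forced on all nearly optimal memories. Write $\av{\cdot}_M$ for the average given $M$.

\begin{theorem}\label{predict}
Assume 1--4 for diffusion in $\mathbb{R}^n$, Eq.~(\ref{diff}), with $0<\tau<\infty$. Let $\pi\propto e^{-V}$ with $\nabla V$ Lipschitz, and let $I[X;Y]<\infty$.

(a) There is a constant $C$, independent of $N$ and $\epsilon\in(0,1]$, such that every engine with $W\geq N(w_\infty-\epsilon)$ satisfies
\begin{equation}
\frac1N\sum_i\bigl\langle\,\bigl|\av{Y_i}_M-\av{Y}\bigr|\,\bigr\rangle\leq C\sqrt\epsilon. \label{blind}
\end{equation}

(b) If $X$ takes finitely many values and $w_\infty>0$, then $w_N<w_\infty$ for every $N$.
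\end{theorem}

\begin{proof}
(a) Equation~(\ref{strong}) gives $\sum_iI[M;Y_i']\leq N\epsilon$. From $-N\leq W\leq\alpha N(I[X;Y]-\lambda\bar c)$ we get a bound on $\bar c$. This bounds $N^{-1}\sum_i\av{|G(Y_i')|^2}$, uniformly in $N$, where $G(y)=\nabla V(y)+2\lambda y$.

Let $e_i(M)$ be the unit vector along $\av{Y_i}_M-\av Y$, or zero if this vanishes, and put $v_i=e_i-\av{e_i}$. Then $|v_i|\leq2$ and $\av{|v_i|^2}\leq1$. The left side of Eq.~(\ref{blind}) equals $\beta=N^{-1}\sum_i\av{v_i\cdot Y_i}$.

Shift each $Y_i'$ by $tv_i(M)$, with $t>0$. This leaves the entropy of $\bY'$ given $M$ unchanged. If $K$ is the Lipschitz constant of $\nabla V$, then $W/(\alpha N)$ increases by at least
\[
2\lambda t\beta-\frac tN\sum_i\av{v_i\cdot G(Y_i')}-\Bigl(\lambda+\frac K2\Bigr)t^2.
\]
By Theorem~\ref{main}, this increase is at most $\epsilon/\alpha$.

Relative entropy dominates the squared Hellinger distance. By the Cauchy--Schwarz inequality, any laws $P,Q$ and function $h$ therefore satisfy
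\[
|\av h_P-\av h_Q|^2\leq2\bigl(\av{h^2}_P+\av{h^2}_Q\bigr){\cal D}[P\|Q].
\]
Let $P$ be the law of $(M,Y_i')$, let $Q$ be the product of its marginals, and let $h=v_i\cdot G(Y_i')$, so that $\av h_Q=0$. Then
\[
|\av{v_i\cdot G(Y_i')}|\leq4\sqrt{\av{|G(Y_i')|^2}\,I[M;Y_i']}.
\]
The average of this over $i$ is $O(\sqrt\epsilon)$. Taking $t=\sqrt\epsilon$ gives $\beta=O(\sqrt\epsilon)$.

(b) For fixed $N$, an optimal engine exists. To see this, note that the posteriors on $\bX$ form a compact simplex, and that each induces a law $q$ of $\bY$. Let ${\cal W}_2$ be the quadratic transport distance. The functional ${\cal D}[r\|\pi^{\otimes N}]+\lambda{\cal W}_2^2(q,r)$ attains its minimum over $r$, by weak compactness and lower semicontinuity. The square root of the minimum is Lipschitz in $q$ with respect to ${\cal W}_2$. The best net work for a given posterior is thus continuous on the simplex. By Carath\'eodory's theorem, its largest average is attained by a memory with finitely many states.

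Suppose that $w_N=w_\infty$. By Eq.~(\ref{strong}), $I[M;\bY']=0$ for this engine, so all memory states lead to the same final density $r$. Fix $m$, and replace $\bY'$ by $\bY'+t\zeta(\bY')$, where $\zeta$ is a smooth vector field of compact support. As in Ref.~\cite{JKO}, stationarity at $t=0$ gives
\[
2\lambda\av{\bY\cdot\zeta(\bY')}_m=\int\Bigl(\sum_iG(y_i)\cdot\zeta_i-\nabla\cdot\zeta\Bigr)r\,d\mathbf{y}.
\]
The right side does not depend on $m$. By Brenier's theorem \cite{villani}, an optimal plan for quadratic cost is deterministic when read from a marginal that has a density. So $\bY$ is a function of $\bY'$, and by the last equation it is the same function for all $m$. Then $I[M;\bY]=0$ and $W\leq0$, which contradicts $w_\infty>0$.
\end{proof}

A memory that yields work proportional to $N$ still has $I[M;\bY]$ proportional to $N$, by Eq.~(\ref{W}). What the work stroke uses, according to the lemma, is its ability to predict each particle {\em given the others}.

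\paragraph{Engine efficiency.}
Over a cycle, the heat drawn from the hot bath is $kT'(\Delta-N\sigma)$. A one-copy engine with $\delta>\sigma(c)$ therefore has the efficiency
\begin{equation}
\eta=\eta_C-\frac{T}{T'}\,\frac{I[U;X|Y]+I[U;Y']+F[Y']+\sigma(c)}{\delta-\sigma(c)},
\end{equation}
where $\eta_C=1-T/T'$. The first loss term is the irrelevant information of Ref.~\cite{still}. The others are unused information, residual disequilibrium, and friction. By Eq.~(\ref{list}), hashing removes the second term as $N\to\infty$, and leaves the rest unchanged.

For the parity engine, take $D\tau=N^{-3/2}$ in Eq.~(\ref{parity}). Then $\eta\to\eta_C$, while the work per box and per unit of stroke time grows as $N^{1/2}$. This relies on the unrestricted forces allowed by assumption 3.

\paragraph{Discussion.}
Optimizing a finite-time limit to information processing yields a two-step data representation strategy. Lossy compression reduces the information that is irrelevant. Hashing then discards the information that is relevant but too slow to use. Both steps are tuned together by Eq.~(\ref{result}). The resulting scheme has the form of source coding with side information \cite{WZ}, with the working substance in the role of the side information.

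The friction of writing the memory has not been charged. Including it can only lower the work, so the upper bound of Theorem~\ref{main} remains valid. For a Brownian memory it can be made small, because transport costs scale with the square of the memory's linear size. The complexity of the many-body potential has not been charged either. It remains open how much of the gain survives with bounded, few-body forces, and what replaces Eq.~(\ref{result}) when the system stays correlated from one cycle to the next.

\end{document}
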